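\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{informal}{Informal Statement of Theorem 1}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\mathrm{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LHP}{\mathbb{C}_-^\circ}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\gda}{\texttt{GDA}}

\title{A Difference of Squares Decides the Stability of Gradient Descent-Ascent
with a Finite Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the local stability of gradient descent-ascent in smooth zero-sum
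games when the maximizing player learns $\tau$ times as fast as the minimizing
player. \citet{fr20} proved that a non-degenerate critical point is stable for
all $\tau$ beyond a finite threshold exactly when it is a strict local minmax
equilibrium. We obtain both directions of their theorem by differentiating one
quadratic form along the linearized dynamics. The cross terms cancel as a
difference of squares, so the proof needs no eigenvalue perturbation theory,
guard map, or inertia theorem. It also gives a closed-form threshold that serves
equilibria and non-equilibria alike: the squared norm of the derivative of the
maximizing player's implicit response. No smaller function of that norm works.
Finally, we recover the exact threshold of an equilibrium by a short block
elimination.
\end{abstract}

\section{Introduction}

Our subject is the zero-sum game
\[
\min_{x_1}\max_{x_2} f(x_1,x_2),
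\]
in which $x_i\in\R^{n_i}$ and the smooth cost $f$ need not be convex in $x_1$ or
concave in $x_2$. Under gradient descent-ascent with learning rate $\gamma_1>0$
and \emph{timescale separation} $\tau>0$, abbreviated $\tau$-\gda, the players
iterate
\begin{align*}
x_1^+&=x_1-\gamma_1D_1f(x_1,x_2),\\
x_2^+&=x_2+\tau\gamma_1D_2f(x_1,x_2).
\end{align*}
At $\tau=1$ this rule can be repelled by strict local minmax equilibria, also
called differential Stackelberg equilibria, and attracted to other critical
points. \citet{jin20} showed that both defects disappear as $\tau\to\infty$. The
main theorem of \citet[Theorem~3]{fr20}, published in \citet{fr21}, concerns
finite $\tau$. It says that a non-degenerate critical point is stable on some
interval $(\tau^\ast,\infty)$ if and only if it is a differential Stackelberg
equilibrium. Their proof also computes the least such $\tau^\ast$.

That proof handles the two directions by different methods. Sufficiency uses a
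guard map, which is reduced by means of Kronecker products, duplication matrices,
and determinant formulas. Necessity uses two auxiliary Lyapunov equations and the
inertia theorem. We show that one elementary calculation settles both.

\subsection{Contributions}

Let $L=(D_2^2f)^{-1}D_{21}f$, evaluated at the critical point.

\begin{informal}
For every $\tau>\|L\|^2$, a critical point with $D_2^2f$ invertible is stable if
and only if it is a differential Stackelberg equilibrium.
\end{informal}

This contains the theorem of Fiez and Ratliff. To prove it, we write down a
quadratic form that is positive definite precisely at differential Stackelberg
equilibria, and we check that it decreases along the linearized dynamics
\emph{whatever its signature}. The only fact about dynamical systems that we use
is that a linear system is stable if and only if all its solutions tend to zero.

The form belongs to a family of potentials familiar from nonconvex-strongly
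concave optimization, and the coordinates in which we write it are classical
(Section~\ref{sec:related}). Our contribution is the observation that one member
of the family has no cross term in its derivative, and that this identity
requires no concavity. The instability of non-equilibrium critical points
(Theorem~\ref{thm:unstable}) follows from the same calculation. To cover the
constructive part of the original result as well, we derive the least
$\tau^\ast$ from an eigenvalue problem of size $n_1n_2$, the same size as in
\citet{fr20} (Proposition~\ref{prop:exact}).

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:stability} contains the
complete proof of the main theorem, followed by the exact threshold and the
instability result. Section~\ref{sec:discrete} passes to discrete time.
Section~\ref{sec:related} compares the argument with earlier ones, and
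Section~\ref{sec:discussion} concludes. The details for the exact threshold are
in Appendix~\ref{app:exact}.

\section{Preliminaries}
\label{sec:prelim}

Vectors carry the Euclidean norm and matrices the induced norm. For a symmetric
matrix, $M>0$ means that $M$ is positive definite. The open left half-plane is
denoted by $\LHP$.

\subsection{Game Theoretic Preliminaries}

Throughout, $f$ is $C^2$ near a \emph{critical point} $x^\ast$, that is, a point
where $D_1f$ and $D_2f$ vanish. Write
\[
A=D_1^2f(x^\ast),\qquad B=D_{12}f(x^\ast),\qquad C=D_2^2f(x^\ast),
\]
so that $A$ and $C$ are symmetric. When $C$ is invertible, set
\[
L=C^{-1}B^\top,\qquad S=A-BL.
\]
The symmetric matrix $S$ is the Schur complement of $C$ in the Hessian. The
matrix $-L$ is the derivative at $x_1^\ast$ of the response of player~2 defined
implicitly by $D_2f=0$.

\begin{definition}[Differential Stackelberg Equilibrium; \citealp{fcr20}]
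A critical point $x^\ast$ is a differential Stackelberg equilibrium if $-C>0$ and
$S>0$.
\end{definition}

\subsection{Dynamical Systems Primer}

The continuous time limit of $\tau$-\gda{} is $\dot x_1=-D_1f$,
$\dot x_2=\tau D_2f$. Its linearization at $x^\ast$ is
\begin{equation}
\bmat{\dot u\\ \dot v}=-J_\tau\bmat{u\\ v},\qquad
J_\tau=\bmat{A&B\\ -\tau B^\top&-\tau C}.
\label{eq:linear}
\end{equation}
We call $x^\ast$ \emph{stable} at the ratio $\tau$ if
$\spec(-J_\tau)\subset\LHP$. We use two standard consequences of the Jordan form
for a real system $\dot z=Mz$. The main theorem needs only the first.
\begin{itemize}
\item[(F1)] Every solution tends to zero as $t\to\infty$ if and only if
$\spec(M)\subset\LHP$.
\item[(F2)] If no eigenvalue of $M$ has positive real part, then every solution
grows at most polynomially.
\end{itemize}

\section{Stability of Continuous Time GDA with Timescale Separation}
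\label{sec:stability}

We first use scalar games to see what threshold can be hoped for. We then prove
that this threshold is valid in every dimension.

\subsection{Preliminary Observations}

\begin{example}
\label{ex:sharp}
Let $f(x_1,x_2)=\frac s2x_1^2+\frac c2(x_2+\ell x_1)^2$ on $\R^2$, with
$c,\ell\neq0$. At the origin $S=s$, $C=c$, and $L=\ell$. The origin is stable if
and only if both
\[
\det J_\tau=-\tau sc\qquad\text{and}\qquad \tr J_\tau=s+c(\ell^2-\tau)
\]
are positive. Fix $0<\varepsilon<\ell^2$.
\begin{itemize}
\item[(a)] For $(s,c)=(\varepsilon,-1)$, the origin is a differential Stackelberg
equilibrium. It is stable exactly when $\tau>\ell^2-\varepsilon$.
\item[(b)] For $(s,c)=(-\varepsilon,1)$, the origin is not a differential
Stackelberg equilibrium. It is stable exactly when $\tau<\ell^2-\varepsilon$.
\end{itemize}
\end{example}

Letting $\varepsilon\to0$ shows that a threshold depending only on $\|L\|$ must
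be at least $\|L\|^2$, whether the aim is to stabilize equilibria or to
destabilize the other critical points. The next example shows that the
invertibility of $C$ cannot be dropped.

\begin{example}
For $f(x_1,x_2)=\frac12x_1^2+x_1x_2$ we have $\tr J_\tau=1$ and
$\det J_\tau=\tau$. The origin is stable for every $\tau>0$, although $C=0$.
\end{example}

\subsection{Necessary and Sufficient Conditions for Stability}

\begin{theorem}
\label{thm:main}
Let $f$ be $C^2$ near a critical point $x^\ast$ at which $C=D_2^2f(x^\ast)$ is
invertible. For every $\tau>\|L\|^2$,
\[
\spec(-J_\tau)\subset\LHP
\quad\Longleftrightarrow\quad
x^\ast\text{ is a differential Stackelberg equilibrium.}
\]
In particular, $x^\ast$ is a differential Stackelberg equilibrium if and only if,
for some $\tau^\ast\in(0,\infty)$, it is stable at every $\tau>\tau^\ast$.
\end{theorem}

\begin{proof}
In the coordinates $u$ and $w=v+Lu$, the system \eqref{eq:linear} reads
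\[
\dot u=-(Su+Bw),\qquad \dot w=\tau Cw+L\dot u.
\]
If $S$ is singular, then $w=0$ and any nonzero $u\in\ker S$ give a constant
solution, so both sides of the equivalence fail. Assume therefore that $S$ is
invertible, and let
\[
V=\tfrac12\big(u^\top Su-w^\top Cw\big).
\]
Since $CL=B^\top$, along every solution we have
\begin{equation}
\begin{aligned}
\dot V&=(Su-Bw)^\top\dot u-\tau\|Cw\|^2\\
&=-\|Su\|^2+\|Bw\|^2-\tau\|Cw\|^2\\
&\le-\|Su\|^2-(\tau-\|L\|^2)\,\|Cw\|^2,
\end{aligned}
\label{eq:squares}
\end{equation}
where the inequality uses $Bw=L^\top Cw$. The last line is a negative definite
quadratic form in $(u,w)$. Hence there is an $\eta>0$ such that
\begin{equation}
\dot V\le-\eta\,|V|.
\label{eq:decay}
\end{equation}

If $x^\ast$ is a differential Stackelberg equilibrium, then $V$ is positive
definite and \eqref{eq:decay} gives $V(t)\le e^{-\eta t}V(0)$. Every solution
therefore tends to zero. If it is not, then one of the invertible symmetric
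matrices $S$ and $-C$ has a negative eigenvalue, so some solution starts with
$V(0)<0$. That solution satisfies $V(t)\le V(0)<0$ for all $t\ge0$ and cannot
tend to zero. Now (F1) gives the equivalence.

The last assertion follows, because the equivalence holds for all
$\tau>\|L\|^2$ and every interval $(\tau^\ast,\infty)$ contains such a $\tau$.
\end{proof}

The threshold does not involve $A$, and it is uniform over critical points. If
$C$ is invertible and $\|L\|\le K$ on some set of critical points, finite or not,
then at any $\tau>K^2$ the stable members of the set are exactly its differential
Stackelberg equilibria.

\paragraph{Construction of the least $\tau^\ast$.}
A particular equilibrium may become stable before $\tau$ reaches $\|L\|^2$. For a
differential Stackelberg equilibrium $x^\ast$, define
\[
\tau_{\min}=\inf\{\sigma\ge0:\ x^\ast\text{ is stable at every }\tau>\sigma\}.
\]
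Theorem~\ref{thm:main} gives $\tau_{\min}\le\|L\|^2$. Given
$Z\in\R^{n_1\times n_2}$, determine $U$, $Y$, and $W$, in this order, from
\begin{equation}
SU+US=-(BZ^\top+ZB^\top),\qquad Y=Z-UL^\top,\qquad
CW+WC=-(B^\top Y+Y^\top B).
\label{eq:UYW}
\end{equation}
In an orthonormal eigenbasis of $S$, with eigenvalues $s_i>0$, the first equation
is solved by dividing entry $(i,j)$ of its right side by $s_i+s_j$. Thus $U$ is
unique and symmetric. The same holds for $W$, since $-C>0$. We obtain a linear
map on $\R^{n_1\times n_2}$,
\[
\mathcal Q(Z)=(AY+BW)\,C^{-1}.
\]

\begin{proposition}
\label{prop:exact}
At a differential Stackelberg equilibrium, $\tau_{\min}$ is the largest positive
real eigenvalue of $\mathcal Q$, or zero if there is none.
\end{proposition}

\begin{proof}[Proof Sketch]
The equation $J_\tau X+XJ_\tau^\top=0$ has no nonzero symmetric solution while
$x^\ast$ is stable, and it acquires one when stability is lost. Its diagonal
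blocks are the equations \eqref{eq:UYW}, and its off-diagonal block is
$\mathcal Q(Z)=\tau Z$. Appendix~\ref{app:exact} gives the complete argument.
\end{proof}

In a scalar game $\mathcal Q$ is multiplication by $A/C$. For
Example~\ref{ex:sharp}(a) this gives $\tau_{\min}=\ell^2-\varepsilon$, as
expected.

\subsection{Sufficient Conditions for Instability}

Theorem~\ref{thm:main} already shows that a non-equilibrium critical point with
$C$ invertible fails to be stable at every $\tau>\|L\|^2$. This is the conclusion
of \citet[Theorem~4]{fr20}, with a closed-form threshold. Inequality
\eqref{eq:decay} also rules out marginal stability.

\begin{theorem}
\label{thm:unstable}
Let $x^\ast$ be a critical point at which $C$ and $S$ are invertible, and suppose
that it is not a differential Stackelberg equilibrium. Then $-J_\tau$ has an
eigenvalue with positive real part for every $\tau>\|L\|^2$.
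\end{theorem}

\begin{proof}
Take a solution with $V(0)<0$, as in the proof of Theorem~\ref{thm:main}. Along
it $V$ stays negative, so \eqref{eq:decay} gives $|V(t)|\ge e^{\eta t}|V(0)|$.
Since $V$ is a quadratic form, the solution grows exponentially. Apply (F2).
\end{proof}

\section{Convergence of GDA with Timescale Separation}
\label{sec:discrete}

The passage to discrete time is standard, and we follow \citet{fr20}. It uses
Ostrowski's theorem \citep[Section~10.1]{or70}: if a map is differentiable at a
fixed point and its Jacobian there has spectral radius less than one, then its
iterates converge to that point from every sufficiently close initialization.

\begin{corollary}
Let $x^\ast$ be a critical point at which $C$ and $S$ are invertible, and let
$\tau>\|L\|^2$. If $x^\ast$ is a differential Stackelberg equilibrium, then
$\tau$-\gda{} converges locally to $x^\ast$ whenever
\[
0<\gamma_1<\min_{\lambda\in\spec(J_\tau)}\frac{2\,\Re(\lambda)}{|\lambda|^2},
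\]
and this range is nonempty. Otherwise the Jacobian of $\tau$-\gda{} at $x^\ast$
has spectral radius greater than one for every $\gamma_1>0$.
\end{corollary}

\begin{proof}
The Jacobian is $I-\gamma_1J_\tau$, and
$|1-\gamma_1\lambda|^2=1-2\gamma_1\Re(\lambda)+\gamma_1^2|\lambda|^2$. In the
first case every $\lambda\in\spec(J_\tau)$ has $\Re(\lambda)>0$ by
Theorem~\ref{thm:main}. The range is then nonempty, and Ostrowski's theorem
applies on it. In the second case some $\lambda$ has $\Re(\lambda)<0$ by
Theorem~\ref{thm:unstable}, so $|1-\gamma_1\lambda|>1$.
\end{proof}

\section{Related Work}
\label{sec:related}

We compare the proof with the other routes to the theorem that we know, and we
record where its ingredients come from.

\subsection{Machine Learning and Learning in Games}

\paragraph{Gradient Descent-Ascent.}
The closest argument is the necessity proof of \citet[Appendix~E]{fr20}. It uses
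the coordinates $(u,w)$ and a block diagonal quadratic form, whose blocks are
unspecified solutions of Lyapunov equations for $S$ and $C$. The derivative then
has a cross term, which is controlled by a further Schur complement and an
eigenvalue problem before the inertia theorem is applied. Taking the blocks to be
$S$ and $-C$ themselves removes that term. The form then proves sufficiency too,
so the guard map is not needed.

The shortest earlier route to both directions that we know goes through
\citet[Lemma~40]{jin20}. As $\tau\to\infty$, $n_1$ eigenvalues of $J_\tau$
approach those of $S$, and the other $n_2$, divided by $\tau$, approach those of
$-C$. The existence of $\tau^\ast$ can be read off from this when $S$ and $C$ are
invertible. The work then lies in the lemma, which follows the roots of a
characteristic polynomial through two differently scaled limits, and no value of
$\tau^\ast$ results. By comparison, \eqref{eq:squares} is a calculation at one
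fixed $\tau$, and it displays the threshold. \citet{chae24} extend the eigenvalue
asymptotics to singular $C$.

\citet[Lemma~5.2]{li22} prove that a differential Stackelberg equilibrium is
stable for $\tau>\kappa$, where
$\kappa=\max\{\|A\|,\|B\|,\|C\|\}/\lambda_{\min}(-C)$. They estimate real and
non-real eigenvalues separately. Their lemma assumes that the point is an
equilibrium, so it gives one direction of the theorem, together with convergence
rates that we do not pursue. Neither threshold dominates the other. If $B=0$,
then $\|L\|^2=0<\kappa$. If $(A,B,C)=(0,b,-1)$ with $b>1$, then
$\|L\|^2=\kappa^2>\kappa$.

\paragraph{Potential Functions.}
When $f$ is strongly concave in $x_2$, or satisfies a Polyak--\L{}ojasiewicz
inequality in $x_2$, global analyses often use a potential
$\Phi+\alpha(\Phi-f)$, where $\Phi=\max_{x_2}f$
\citep{yang20,fiez21,doan22}. For instance, \citet[Proposition~4.1]{lee26} take
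$\alpha=\frac12$ and absorb the cross term by Young's inequality. They require
$\tau\ge\frac54(L_{xy}/\mu)^2$, where $\mu$ is the modulus of concavity and
$L_{xy}$ is a Lipschitz constant of $D_1f$ in $x_2$.

Our $V$ comes from this family. The quadratic model of the game is
$\frac12(u^\top Su+w^\top Cw)$. If $-C>0$, its potential is
$\frac12(u^\top Su-\alpha w^\top Cw)$, whose derivative has the cross term
$(\alpha-1)(Su)^\top Bw$. We take $\alpha=1$, and we keep the same formula when
$-C$ is not positive definite and the maximum no longer exists. The second step
is what yields the converse.

\subsection{Historical Perspective: Dynamical Systems and Control}

Measuring the fast variable from its quasi-steady state, as $w$ does, is a basic
device of singular perturbation theory \citep{kko86}. Deciding stability or
instability from the sign of a decreasing function is Lyapunov's direct method
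\citep[Chapter~4]{khalil02}. The inertia theorem of \citet{os62} is a matrix
refinement of that method. Locating the exact threshold through the singularity
of the Lyapunov operator is the guard map idea of \citet{sta90} and
\citet{saydy96}, which \citet{fr20} brought to games along with the reduction to
size $n_1n_2$. Proposition~\ref{prop:exact} is their result in another form. We
only shorten its derivation, by solving the block equations instead of factoring
a determinant.

\section{Discussion}
\label{sec:discussion}

The zero-sum structure enters the proof through the identity $CL=B^\top$. It makes
$\dot V$ pair the velocity $-(Su+Bw)$ of the minimizing player with $Su-Bw$. The
product has a single term of the wrong sign, $\|Bw\|^2$, and the motion of the
maximizing player outweighs it once $\tau>\|L\|^2$. The signs of $S$ and $C$ play
no part in this calculation, which is why it proves both directions.

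Like the original theorem, our results are local and require $C$ to be
invertible. In general-sum games the two mixed derivatives are unrelated, and the
cancellation need not occur.

\appendix
\section{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

Fix $\tau>0$. Write a real symmetric matrix as
$X=\bmat{U&Y\\ Y^\top&W}$ and put $Z=Y+UL^\top$. Using $A=S+BL$ and
$B=L^\top C$, we find that the blocks of $J_\tau X+XJ_\tau^\top$ are
\begin{align*}
(1,1):&\quad SU+US+BZ^\top+ZB^\top,\\
(2,2):&\quad -\tau\,(CW+WC+B^\top Y+Y^\top B),\\
(1,2):&\quad AY+BW-\tau ZC.
\end{align*}
The diagonal blocks vanish exactly when $U$, $Y$, and $W$ arise from $Z$ by
\eqref{eq:UYW}. In that case $X=0$ if and only if $Z=0$, and the off-diagonal
block vanishes exactly when $\mathcal Q(Z)=\tau Z$. Thus $\tau$ is an eigenvalue
of $\mathcal Q$ if and only if
\begin{equation}
J_\tau X+XJ_\tau^\top=0
\label{eq:kernel}
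\end{equation}
has a nonzero real symmetric solution.

Suppose that $\tau>\tau_{\min}$, so that $x^\ast$ is stable at $\tau$. If $X$
solves \eqref{eq:kernel}, then $e^{-tJ_\tau}Xe^{-tJ_\tau^\top}$ has zero
derivative in $t$, and it tends to zero by (F1). Hence $X=0$, and $\mathcal Q$
has no real eigenvalue larger than $\tau_{\min}$. This finishes the proof if
$\tau_{\min}=0$.

Suppose now that $\tau=\tau_{\min}>0$. Eigenvalues depend continuously on the
matrix, so $\spec(-J_\tau)$ lies in the closed left half-plane. It does not lie
in the open one, since stability would then persist slightly below
$\tau_{\min}$. Therefore $J_\tau z=i\omega z$ for some real $\omega$ and some
nonzero complex vector $z$, and
\[
J_\tau z\bar z^\top+z\bar z^\top J_\tau^\top=(i\omega-i\omega)\,z\bar z^\top=0.
\]
The real part of $z\bar z^\top$ is a symmetric solution of \eqref{eq:kernel}. It
is nonzero because its trace is $\|z\|^2$. Hence $\tau_{\min}$ is an eigenvalue
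of $\mathcal Q$. \qed

\end{document}
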